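# Multiply Balanced k-Partitioning by Sorting and Dealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Multiply Balanced $k$-Partitioning, an edge-capacitated graph on $n$ vertices must be split into at most $k$ parts that are balanced under $d$ vertex-weight functions at once. Amir, Ficler, Krauthgamer, Roditty and Sar Shalom gave bicriteria approximations for this problem. They assume that each weight function separately admits a perfectly balanced partition, and compare the cut with the largest of the $d$ separate optima.

We give a short proof of their theorem, under the same assumption and from the same single-weight algorithms. Their case analysis for $d=2$ and their recursion on $d$ are both replaced by one step: sort the pieces and deal them out, $k$ at a time. The proof also improves the bounds. For arbitrary nonnegative rational weights and any fixed $\epsilon>0$, it gives a randomized $(\lceil d/2\rceil+1+\epsilon,\ O(d\sqrt{\log n\log k}))$-bicriteria approximation and a deterministic $(\lceil d/2\rceil+2,\ O(d\log n))$-bicriteria approximation.

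## 1 Introduction

The $k$-BALANCED PARTITIONING problem asks for the cheapest way to cut an edge-capacitated graph into $k$ parts of equal size. Unless P = NP, exact balance rules out every finite approximation factor [2]. Algorithms are therefore allowed parts that are somewhat too large. With parts of twice the ideal size, the cut can be approximated within $O(\log n)$ [8] and within $O(\sqrt{\log n\log k})$ [9].

When the vertices are tasks that consume several resources, such as time and memory, every resource has to be spread evenly. Amir et al. [1] introduced the following problem to model this.

**Definition 1.** An instance of MULTIPLY BALANCED $k$-PARTITIONING consists of a graph $G=(V,E)$ on $n$ vertices, edge capacities $c$, vertex weights $w_1,\dots,w_d$, and an integer $k\ge2$. Capacities and weights are nonnegative rationals written in binary. We seek a partition of $V$ into at most $k$ parts that is balanced under every $w_j$ and has small *cut capacity*, the total capacity of the edges joining different parts.

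The algorithm of [1] overlays single-weight partitions and then merges the resulting pieces into $k$ parts. Its difficulty lies in the merging. For $d=2$, the pieces are divided into six classes and merged in several phases, using two lemmas whose proofs are deferred to a full version. Larger $d$ takes $\lceil\log d\rceil$ rounds of this procedure. We know of no other proof of the theorem. Makarychev and Makarychev [11] treat a more general problem, but their balance factor is $5d(1+\epsilon)$, and they compare with an optimum that is balanced under all weights simultaneously.

We keep the overlay from [1] and merge in a single pass, with no case distinctions, for every $d$.

The merging rule (Lemma 2) has its source in fair division. Bu et al. [5, Theorem 4.2] allocate sorted blocks of goods so as to be fair under two valuations. Barman et al. [3] observe that this is an instance of an algorithm of Biswas and Barman [4]. They also prove a stronger form of Lemma 2 by decomposing a regular bipartite graph into perfect matchings [3, Theorem 3]. In our setting neither envy graphs nor matching theory is needed, because it suffices to pair two lists in opposite orders, a device familiar from balancing the row sums of a matrix [7].

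Related two-dimensional packing bounds are proved by exchange arguments in [6, 12]. A recent local search [10] achieves the average load plus twice the largest item, which is too weak here.

The contribution of this paper is the observation that one such deal performs all the merging in [1], together with the short proof and better bounds that follow.

## 2 Bicriteria Approximations and Results

For $S\subseteq V$, write $w_j(S)=\sum_{v\in S}w_j(v)$. We drop weight functions that are identically zero, and scale the others so that
$$w_j(V)=k .$$

As in [1], we assume that for each $j$ separately, $V$ can be split into $k$ parts of $w_j$-weight exactly $1$. In particular, $k\le n$. Let $\mathrm{OPT}_j$ be the least cut capacity of such a partition, and let $\mathrm{OPT}=\max_j\mathrm{OPT}_j$.

**Definition 2.** A *$(\nu,\alpha)$-bicriteria approximation* returns a partition into at most $k$ parts, with cut capacity at most $\alpha\,\mathrm{OPT}$, such that $w_j(P)\le\nu$ for every part $P$ and every $j$.

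### 2.1 Results

**Theorem 1.** *Suppose that each weight function separately admits a perfectly balanced $k$-partition. Then Multiply Balanced $k$-Partitioning has the following polynomial-time $(\nu,\alpha)$-bicriteria approximations, for every $d\geq 1$ and with no bound on the size of the weights.*

| algorithm | $\nu$ | $\alpha$ |
|---|---|---|
| randomized, any fixed $\epsilon>0$ | $\lceil d/2\rceil+1+\epsilon$ | $O(d\sqrt{\log n\log k})$ |
| deterministic | $\lceil d/2\rceil+2$ | $O(d\log n)$ |

*The randomized algorithm succeeds with high probability, and its hidden constant depends only on $\epsilon$.*

This contains all of Theorem 1 of [1], whose balance factors are as follows.

| vertex weights | $\nu$ in [1], general $d$ | $\nu$ in [1], $d=2$ | implied by |
|---|---|---|---|
| polynomial | $2d+\epsilon$ | $2+\epsilon$ | first row above |
| arbitrary | $2d+1$ | $3$ | second row above |

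Indeed, the cut guarantees are the same, and $\lceil d/2\rceil+1$ is at most $2d$ and equals $2$ when $d=2$.

The algorithm has two stages.

1. *Partition stage.* Partition the graph once for each weight function, and take the common refinement.
2. *Union stage.* Describe each piece by two numbers, and deal the pieces into $k$ groups.

### 2.2 A Single Weight Function

We use two published results, both also used in [1]. Each concerns a single balance constraint.

**Theorem 2** (Krauthgamer, Naor and Schwartz [9]). *For every fixed $0<\delta<1$ there is a randomized polynomial-time algorithm with the following guarantee. Given an edge-capacitated graph on $N$ vertices and a divisor $k\ge 2$ of $N$, it finds with high probability a partition into any number of parts, each with at most $(1+\delta)N/k$ vertices. The cut capacity is $O(\sqrt{\log N\log k})$ times that of the best partition into $k$ parts of equal size.*

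This is the partition produced by the main procedure of [9], before its parts are merged; see also [1, Section 2.2]. The failure probability can be reduced as needed by repeating the algorithm and keeping the cheapest output that meets the size bound.

**Theorem 3** (Even, Naor, Rao and Schieber [8]). *For a single arbitrary weight function $w_j$, normalized as above, a deterministic polynomial-time algorithm finds a partition with parts of $w_j$-weight at most $2$ and cut capacity $O(\log n)\cdot\mathrm{OPT}_j$.*

Theorem 2 extends to weights by a standard gadget. The extension to polynomial weights is stated without proof in [1]. Rounding gives it for all weights.

**Lemma 1.** *For fixed $0<\epsilon\le1$ and any $j$, a randomized polynomial-time algorithm finds, with high probability, a partition into any number of parts, each of $w_j$-weight at most $1+\epsilon$, with cut capacity $O(\sqrt{\log n\log k})\cdot\mathrm{OPT}_j$.*

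*Proof.* Let $\delta=\epsilon/3$, $M=\lceil n/\delta\rceil$ and $N=k(M+n)=O(n^2)$. Let $\alpha=O(\sqrt{\log n\log k})$ be the ratio of Theorem 2 for these parameters. Attach $\lfloor Mw_j(v)\rfloor$ new leaves to each vertex $v$, by edges of capacity greater than $\alpha\,c(E)$. Together with its leaves, $v$ accounts for between $Mw_j(v)$ and $Mw_j(v)+1$ vertices. Add isolated vertices to bring the total to $N$.

Each part of the optimal partition for $w_j$, with its leaves, has at most $M+n$ vertices. The isolated vertices can fill all $k$ parts to exactly $M+n$, so the new graph has an equal-size partition of cut capacity $\mathrm{OPT}_j$.

Theorem 2 therefore returns a partition of cut capacity at most $\alpha\,\mathrm{OPT}_j\le\alpha\,c(E)$, which cannot cut a leaf edge. Restrict it to $V$. Every resulting part $P$ satisfies
$$M\,w_j(P)\le(1+\delta)(M+n)\le(1+\delta)^2M\le(1+\epsilon)M.\qquad\square$$

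## 3 Bounded Pair Scheduling by Dealing

The next lemma is the whole union stage. The case $X=Y=k$ solves the Bounded Pair Scheduling problem of [1]. The *$x$-load* of a group of pairs $(x,y)$ is the sum of their first coordinates, and the *$y$-load* is the sum of their second coordinates.

**Lemma 2.** *Any list of pairs in $[0,\mu]^2$ with sum $(X,Y)$ can be split in polynomial time into $k$ groups, some possibly empty, each with $x$-load at most $X/k+\mu$ and $y$-load at most $Y/k+\mu$.*

*Proof.* Add pairs $(0,0)$ until the length of the list is a multiple of $k$. Sort the list by nonincreasing $x$, and cut it into consecutive blocks of $k$ pairs. Deal the blocks one at a time, one pair to each group, by the following rule.

> The group with the smallest current $y$-load takes the pair with the largest $y$, the group with the next smallest takes the next largest, and so on. Ties are broken arbitrarily.

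*The $x$-loads.* The first pair that a group takes has $x\le\mu$. Each later pair has $x$ at most the average over the preceding block, because the list is sorted. The block averages sum to $X/k$, so the $x$-load is at most $\mu+X/k$.

*The $y$-loads.* Any two $y$-loads always differ by at most $\mu$. This holds at the start. In any round, take two groups in the order in which they are served. Their loads are $L\le L'$, and they receive values $y\ge y'$. The new difference is
$$(L'-L)-(y-y').$$
Both terms lie in $[0,\mu]$, so the difference lies in $[-\mu,\mu]$. At the end the smallest $y$-load is at most $Y/k$, so every $y$-load is at most $Y/k+\mu$. $\square$

## 4 The Algorithm for d Weight Functions

*Proof of Theorem 1.* We may assume $\epsilon\le1$.

**Partition stage.** For each $j$, compute a partition $\mathcal P_j$ with parts of $w_j$-weight at most $\mu$ and cut capacity at most $\beta\,\mathrm{OPT}_j$.

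- For the randomized algorithm use Lemma 1, with $\mu=1+\epsilon$ and $\beta=O(\sqrt{\log n\log k})$.
- For the deterministic algorithm use Theorem 3, with $\mu=2$ and $\beta=O(\log n)$.

Put two vertices in the same *cell* if they share a part in every $\mathcal P_j$. There are at most $n$ cells, and each cell $R$ has $w_j(R)\le\mu$ for all $j$. An edge between different cells is cut by some $\mathcal P_j$, so these edges have total capacity at most $d\beta\,\mathrm{OPT}$.

**Union stage.** Let $h=\lceil d/2\rceil$, and describe each cell $R$ by the pair
$$x(R)=\max_{j\le h}w_j(R),\qquad y(R)=\max_{j>h}w_j(R),$$
where an empty maximum is $0$. (Maxima of weights are also used as surrogates in [1, 11].) For $d=2$ the pair is simply $(w_1(R),w_2(R))$.

These pairs lie in $[0,\mu]^2$. A maximum of nonnegative numbers is at most their sum, and each $w_j$ has total $k$. Hence $\sum_R x(R)\le hk$ and $\sum_R y(R)\le hk$. Lemma 2 splits the cells into $k$ groups whose $x$-loads and $y$-loads are all at most $h+\mu$. Output the union of the cells in each nonempty group.

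The $w_j$-weight of an output part is at most its $x$-load if $j\le h$, and at most its $y$-load if $j>h$. Merging cells cuts no new edge. The algorithm is therefore an $(h+\mu,\ d\beta)$-bicriteria approximation, and the two choices of $(\mu,\beta)$ give the two rows of Theorem 1. $\square$
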